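# Singular arcs of arbitrary order in nonsmooth optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimal control problems whose state equation changes with the sign of a switching function. Oberle and Rosendahl gave necessary conditions for solutions with finitely many subarcs, with singular state subarcs of order zero or one. We prove a minimum principle for every order $p\ge0$, for strong local minimizers among measurable controls, with no finiteness assumption on the switching structure. We assume a constraint qualification, which admits bang-bang controls next to the switching surface. For $p\ge2$ we also assume that the first $p-1$ time derivatives of the switching function are the same for all pieces of the dynamics. The multiplier is an integrable function, polynomial on each regular subarc, and the Hamiltonian remains constant across accumulating switches. An example of order two shows that the classical adjoint variable need not even be integrable.

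**Keywords:** nonsmooth optimal control, minimum principle, singular state subarcs, higher order, junction conditions, chattering.

## 1. Introduction

We consider optimal control problems (OCP) with three smooth right-hand sides, which apply where a switching function $S$ is negative, zero, or positive. A subarc on which $S$ vanishes is a *singular state subarc*. The *order* $p$ is the number of time differentiations after which the control appears in $S$.

Necessary conditions for transversal crossings are well known, see Haberkorn and Trélat (2011). Bayen, Boumaza and Rapaport (2021) relax transversality for the time crisis problem. Arcs on the switching surface are studied by Kostina, Kostyukova and Schmidt (2013) and by Barles, Briani and Trélat (2018). The latter assume locally finitely many switches and leave the infinite case open. The usual method, as in Dmitruk and Kaganovich (2008), stacks the finitely many subarcs into one smooth problem. Bayen, Bouali and Bourdin (2024) showed that this reduction can lose local optimality.

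Oberle and Rosendahl (2008, Theorem 2) treat finitely many singular state subarcs of order zero or one. Singular subarcs of order $p\ge2$ are outside their theory, as they point out for their circuit problem (D2). Such orders arise whenever a force switches with a position. The control then has no direct influence on the velocity normal to the surface, and every singular subarc is entered tangentially.

The present paper removes both the restriction on the order and the finiteness assumption, under Conditions (O) and (Q) below. Condition (O) requires the first $p-1$ derivatives of $S$ to be common to the three dynamics. Condition (Q) is a constraint qualification. The zeros of $S$ may accumulate or form a Cantor set of positive measure. We also compare a singular subarc with the two neighbouring dynamics, and we obtain sign conditions at isolated zeros. The main new case is $p\ge2$. The case $p=0$ is close to the theory of mixed constraints, see Clarke and de Pinho (2010), and is included because the same proof covers it.

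Our statement departs from that of Oberle and Rosendahl in three further respects. We minimize over measurable controls, we impose a condition on the dynamics next to the surface, and we restrict the minimum condition on singular subarcs. Examples explain each change.

Adjoining the $p$-th derivative of a constraint goes back to Bryson, Denham and Dreyfus (1963). For smooth state-constrained problems, multipliers which are polynomial off the contact set, and the associated change of adjoint variable, appear in Karamzin and Pereira (2023). We also borrow the time change and the insertion of short arcs from Dubovitskii and Milyutin (1965), and the combination of Ekeland's principle, diffuse variations and finite codimension from Li and Yong (1995). The additional idea is to preserve the whole sign pattern of $S$ by a convex cone constraint and countably many moment conditions.

Section 2 contains the minimum principle and Section 3 the junction conditions. Sections 4 and 5 present the examples.

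## 2. Necessary conditions for arbitrary order

**Problem (P)** Minimize $g(x(b))$ over Lipschitz states $x:[a,b]\to\mathbb R^n$ and measurable controls $u$, subject to
$$x'(t)=f(x(t),u(t)),\quad u(t)\in\mathcal U\quad\text{a.e.},\qquad r(x(a),x(b))=0, \tag{1}$$
where
$$f(x,u)=\begin{cases}f_1(x,u),&S(x,u)<0,\\ f_s(x,u),&S(x,u)=0,\\ f_2(x,u),&S(x,u)>0.\end{cases}\tag{2}$$

The set $\mathcal U\subset\mathbb R^m$ is compact and convex with nonempty interior. The functions $g,r,S,f_j$ are smooth, and $r$ has values in $\mathbb R^\ell$. Integral costs and explicit time dependence are included by adding state variables.

Throughout, $(x^0,u^0)$ is a *strong local minimizer*: it is optimal among the admissible pairs whose states are uniformly close to $x^0$.

**Order Condition (O)** Either $p=0$, and we put $h_j:=S$. Or $p\ge1$, $S=S(x)$, and there are smooth functions $S^{(0)}=S,S^{(1)},\dots,S^{(p-1)}$ of $x$ with
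$$\nabla S^{(k)}(x)^{\rm T}f_j(x,u)=S^{(k+1)}(x),\qquad 0\le k\le p-2,\quad j=1,s,2. \tag{3}$$
In this case we put $h_j(x,u):=\nabla S^{(p-1)}(x)^{\rm T}f_j(x,u)$.

For $p=1$, condition (3) is empty. Every system $q''=F_j(q,q',u)$ with $S=S(q)$ satisfies (O) with $p=2$.

Let $j(t)$ be the index active at time $t$. Square brackets denote evaluation along the solution with this index. Put
$$y(t):=S[t],\qquad Z:=\{t:y(t)=0\},\qquad G:=[a,b]\setminus Z.$$
Then $y\in W^{p,\infty}$ and $y^{(p)}=h[\cdot]$ a.e.

A function $\eta\in W^{p,\infty}$ is *flat* at $t$ if $\eta^{(k)}(t)=0$ for all $k<p$. A state $x$ is *flat* if $S^{(k)}(x)=0$ for all $k<p$. For $p\ge1$, let $K\subset Z$ be the compact set where $y$ is flat. By Rolle's theorem, a function is flat at each accumulation point of its zeros. Thus $Z\setminus K$ is countable, and $y^{(p)}=0$ a.e. on $Z$.

**Constraint Qualification (Q)**

(Q1) There is $\delta>0$ such that
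$$[-\delta,\delta]\subset\{h_u[t](v-u^0(t)):v\in\mathcal U\}\tag{4}$$
for a.e. $t\in Z$ if $p\ge1$, and for a.e. $t$ with $|y(t)|\le\delta$ if $p=0$.

(Q2) If $p\ge1$, every $t^*\in K$ has, on each side within $[a,b]$, a one-sided neighbourhood $D$ on which one of the following holds, with constants $\delta>0$ and $\theta\in\mathbb R$ depending on $D$:
$$|y(t)|\ge\delta|t-t^*|^p\quad\text{for all }t\in D,\tag{5a}$$
$$\theta y^{(p)}(t)+[-\delta,\delta]\subset h_{j(t)}(x^0(t),\mathcal U)\quad\text{for a.e. }t\in D\setminus Z.\tag{5b}$$

Condition (Q1) is the qualification $\partial S^{(p)}/\partial u\ne0$ of Oberle and Rosendahl, in a uniform form that respects the control bounds. We say that (S) holds if $[a,b]$ splits into finitely many intervals, inside each of which $y$ is positive, negative or identically zero. Each of the following implies (Q2).

- For all $t^*\in K$ and $j=1,2$, zero is an interior point of the interval $h_j(x^0(t^*),\mathcal U)$. Take $\theta=0$. Here $u^0$ may be bang-bang on $G$.
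- Inclusion (4) holds a.e. near $K$. Take $\theta=1$ and use Taylor's formula.
- (S) holds, and zero is not an end point of $h_j(x^0(t^*),\mathcal U)$ for $t^*\in K$, $j=1,2$. If zero lies outside the relevant interval, (5a) holds.

In particular, every admissible pair of the circuit problem (D2) satisfies (O) with $p=2$ and (Q), provided that $0\in\operatorname{int}\mathcal U$.

We define the extended Hamiltonian and the *sign cone* by
$$\mathcal H_j:=\lambda^{\rm T}f_j(x,u)+\mu h_j(x,u),\qquad
\mathcal C:=\{\eta\in W^{p,\infty}:\ \eta y\ge0\text{ a.e.},\ \eta=0\text{ a.e. on }Z\}.\tag{6}$$
For a polynomial $q$ of degree less than $p$, put
$$\psi_q(t):=\sum_{i=0}^{p-1}(-1)^iq^{(i)}(t)\,\nabla S^{(p-1-i)}(x^0(t)).\tag{7}$$

If $p\ge1$, let $W:=Z$, and let $T$ consist of those $t\in\,]a,b[$ all of whose neighbourhoods meet $Z$ in positive measure. Almost every point of $Z$ belongs to $T$. If $p=0$, let $W:=[a,b]$ and $T:=\,]a,b[$.

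Finally, the set $V(x)$ of *comparison velocities* consists of the following vectors.

- (V1) $f_s(x,v)$, where $v\in\operatorname{int}\mathcal U$, $h_s(x,v)=0$ and $\partial_uh_s(x,v)\ne0$.
- (V2) If $p=0$: $f(x,v)$, where $v\in\mathcal U$ and $S(x,v)\ne0$.
- (V3) If $p\ge1$: $\alpha f_j(x,v^+)+(1-\alpha)f_j(x,v^-)$, where $j\in\{1,2\}$, $v^\pm\in\mathcal U$, and the numbers $h^\pm:=h_j(x,v^\pm)$ satisfy $h^-<0<h^+$ and $\alpha h^++(1-\alpha)h^-=0$.

**THEOREM 1** *Let $(x^0,u^0)$ be a strong local minimizer of (P), and assume (O) and (Q). Then there exist $\nu_0\ge0$, $\nu\in\mathbb R^\ell$, $c\in\mathbb R^p$ and $\mu\in L^1(a,b)$, not all zero, an absolutely continuous $\lambda$, and a constant $H_0$, such that*
$$\lambda'(t)=-\mathcal H_x[t]\quad\text{a.e.},\tag{8a}$$
$$\lambda(a)=-\frac{\partial(\nu^{\rm T}r)}{\partial x(a)}-\sum_{k<p}c_k\nabla S^{(k)}(x^0(a)),\tag{8b}$$
$$\lambda(b)=\frac{\partial(\nu_0g+\nu^{\rm T}r)}{\partial x(b)},\tag{8c}$$
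$$\mathcal H[t]=\min_{v\in\mathcal U}\mathcal H_{j(t)}(x^0(t),v,\lambda(t),\mu(t))\quad\text{for a.e. }t\notin W,\tag{8d}$$
$$\mathcal H_u[t](v-u^0(t))\ge0\quad\text{for all }v\in\mathcal U,\text{ for a.e. }t\in W,\tag{8e}$$
$$\lambda(t)^{\rm T}d\ge H_0\quad\text{for all }t\in T,\ d\in V(x^0(t)).\tag{8f}$$
*The functional $\Lambda(\eta):=\sum_{k<p}c_k\eta^{(k)}(a)+\int_a^b\mu\eta^{(p)}dt$ satisfies*
$$\Lambda(y)=0,\qquad\Lambda(\eta)\le0\quad\text{for all }\eta\in\mathcal C.\tag{8g}$$
*If $p\ge1$, $\mu$ is a polynomial of degree less than $p$ on each component of $G$. If $p=0$, $\mu=0$ a.e. on $G$. With $\hat\lambda:=\lambda+\psi_\mu$ on $G$,*
$$\hat\lambda^{\rm T}f[t]=H_0\quad\text{a.e. on }G,\qquad\lambda^{\rm T}f[t]=H_0\quad\text{a.e. on }Z.\tag{8h}$$

*Proof.* Let $E$ be the space of all $\eta\in W^{p,\infty}$ with $|\eta|\le C|y|$ for some $C$. For a control $\bar u$ and $\varphi\in\{f,h\}$, put
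$$\Delta\varphi(t):=\begin{cases}\varphi_u[t](\bar u(t)-u^0(t)),&t\in W,\\ \varphi_{j(t)}(x^0(t),\bar u(t))-\varphi[t],&t\notin W.\end{cases}$$
We write $P_D$ for the $L^2(D)$-projection onto the polynomials of degree less than $p$.

**Step 1: Inserted arcs.** Let $t^*\in T$, $x^*=x^0(t^*)$ and $d\in V(x^*)$. We construct a smooth map $L$ near $(x^*,0)$ with
$$L(x,0)=x,\qquad L_\varepsilon(x^*,0)=d,$$
and with the following property. If $x$ is flat and $\varepsilon>0$, then $L(x,\varepsilon)$ is flat and is reached from $x$ in time $\varepsilon$ by a trajectory of the system (2).

In case (V1), the implicit function theorem gives a smooth feedback $\tilde v$ with $\tilde v(x^*)=v$ and $h_s(x,\tilde v(x))=0$. Let $L$ be the flow of $f_s(x,\tilde v(x))$. In case (V2), take the flow for the constant control $v$.

In case (V3) we use a classical argument from the Markov moment problem, see Krein and Nudelman (1977). Consider the measurable $\phi:[0,1]\to[h^-,h^+]$ with $\int_0^1s^k\phi\,ds=0$ for $k<p$. Among them, minimize $\pm\int_0^1s^p\phi\,ds$. A minimizer exists by weak\* compactness. Since $h^-<0<h^+$, the multiplier rule gives a polynomial $q=\pm s^p+\cdots$ such that $\phi=h^-$ where $q>0$ and $\phi=h^+$ where $q<0$.

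Thus $\phi$ has at most $p$ switches. It has at least $p$, being orthogonal to all polynomials of degree less than $p$. Denote them by $0<s_1<\dots<s_p<1$. These are all the roots of $q$, so the two choices of sign give opposite initial signs of $\phi$. Choose the negative initial sign if $j=1$, and the positive one if $j=2$.

Let $v(s)\in\{v^+,v^-\}$ be the corresponding control, and solve $dX/ds=\varepsilon f_j(X,v(s))$, $X(0)=x$. Regard
$$\int_0^1s^kh_j(X(s),v(s))\,ds=0,\qquad k<p,$$
as equations for $s_1,\dots,s_p$. At $(x,\varepsilon)=(x^*,0)$ their Jacobian is a Vandermonde matrix with columns multiplied by $\pm(h^+-h^-)$. They therefore define smooth functions $s_i(x,\varepsilon)$. Put $L(x,\varepsilon):=X(1)$. Since $\int\phi=0$, the value $v^+$ is used for the fraction $\alpha$ of the time at $(x^*,0)$. Hence $L_\varepsilon(x^*,0)=d$.

Let $x$ be flat and $\varepsilon>0$. Then $\eta:=S(X)$ satisfies $\eta^{(p)}=\varepsilon^ph_j$ and is flat at $0$ and $1$. If $\eta$ had an interior zero, Rolle's theorem would give $p+2$ zeros of $\eta^{(p-1)}$ in $[0,1]$. This is impossible, since $\eta^{(p-1)}$ is strictly monotone on each of $p+1$ intervals. So $\eta$ keeps its initial sign, and $f_j$ is indeed the active right-hand side.

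**Step 2: A finite decomposition.** Up to finitely many points, $[a,b]$ is a finite disjoint union of sets $D$, each with one of the following properties.

- (A) For every $\zeta\in L^\infty$ there is $\eta\in E$, flat at $a$, with $\eta^{(p)}=(\zeta-P_D\zeta)1_D$ and $|\eta|\le C\|\zeta\|_\infty|y|$.
- (B) There are $\delta>0$ and $\theta$ such that, whenever $\|\zeta\|_\infty\le\delta$, some control $\bar u$, equal to $u^0$ off $D$, gives $\Delta h=(\zeta+(\theta-1)y^{(p)})1_D$.

Here and below, measurable controls are obtained from pointwise inclusions by Filippov's selection lemma. For $p=0$, the set $\{|y|>\delta\}$ has property (A), and its complement has property (B) with $\theta=1$.

Let $p\ge1$. At a point $t^*\notin K$, Taylor's formula gives (5a) on both sides. By compactness, $[a,b]$ splits into finitely many closed intervals $D$, each lying in a one-sided neighbourhood with (5a) or (5b).

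In the first case, $|y|\ge\delta\operatorname{dist}(\cdot,\partial D)^p$ on $D$. The $p$-fold primitive of $(\zeta-P_D\zeta)1_D$ vanishes off $D$ and is flat at the ends of $D$. This gives (A). In the second case, (B) follows from (5b) on $D\setminus Z$ and from (4) on $D\cap Z$.

The argument also shows that a compact set disjoint from $K$ is covered by finitely many intervals with property (A).

**Step 3: The auxiliary problem.** Fix a finite set $\mathcal I$ of pairs $(\tau_i,d_i)$ with $\tau_1\le\dots\le\tau_N$ in $T$ and $d_i\in V(x^0(\tau_i))$. Let $L_i$ be the maps from Step 1. Let $\mathcal M$ be the set of all $\pi=(\xi,w,\varepsilon,u,\eta)$ such that $u$ is a control and
$$|\xi-x^0(a)|\le1,\quad\|w-1\|_{C^p}\le\tfrac12,\quad\varepsilon\in[0,1]^N,\quad\|\eta-y\|_{W^{p,\infty}}\le1,\quad\eta-\tfrac12y\in\mathcal C.$$
Put $\pi^0:=(x^0(a),1,0,u^0,y)$. We associate with $\pi$ the solution of
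$$X'=w\,f_{j(\tau)}(X,u),\qquad X(a)=\xi,\qquad X(\tau_i^+)=L_i(X(\tau_i^-),\varepsilon_i).\tag{9}$$
Jumps at equal times are performed successively. The index $j(\tau)$ is that of the reference solution, so (9) is smooth in $X$. If $(\xi,w,\varepsilon)$ is near its reference value and $u$ is $L^1$-near $u^0$, then $X$ exists and $\|X-x^0\|_\infty\le1$.

Let $Y_k$, $0\le k\le p$, be the $k$-th derivative of $S(X,u)$ between the jumps. For $k\ge1$, Faà di Bruno's formula and (3) give
$$Y_k=\sum_{i=1}^kB_{k,i}(w,w',\dots)\,S^{(i)}.$$
Here $S^{(i)}$ is evaluated at $X$ for $i<p$, and $S^{(p)}$ means $h_{j(\tau)}(X,u)$. The Bell polynomials satisfy $B_{k,k}=w^k$ and vanish at $w\equiv1$ for $i<k$. Their derivative at $w\equiv1$ in the direction $\omega$ is $\binom k{i-1}\omega^{(k-i)}$. For the $\pi$ under consideration, $|Y_p-\eta^{(p)}|\le C_0$, with $C_0$ independent of $\pi$ and $\mathcal I$.

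If $p\ge1$, write $G$ as a countable union of nonoverlapping compact intervals $J$ with
$$C_0|J|^p\le\tfrac14\min_J|y|.$$
If $p=0$, there are no intervals $J$. Define $\Pi\zeta:=\zeta$ on $W$ and $\Pi\zeta:=P_J\zeta$ on each $J$, and put
$$\|\zeta\|_*:=\operatorname*{ess\,sup}_W|\zeta|+\sup_J\frac1{|J|}\int_J|\zeta|.$$
Rescaling each $J$ to the unit interval shows that, with $C_p$ depending only on $p$,
$$\|\Pi\zeta\|_\infty\le C_p\|\zeta\|_*,\qquad\|\zeta\|_{L^1}\le(b-a)\|\zeta\|_*.\tag{10}$$

We measure distances in $\mathcal M$ by $\|\cdot\|_*$ in the component $u$ and by the norms above in the other components. Then $\mathcal M$ is complete. On a small closed ball $\mathcal B\subset\mathcal M$ about $\pi^0$, define
$$\begin{aligned}F(\pi):=\Big(&g(X(b))-g(x^0(b)),\ \ r(X(a),X(b)),\ \ \int_a^b(w-1)\,d\tau+\sum_i\varepsilon_i,\\ &\big(Y_k(a)-\eta^{(k)}(a)\big)_{k<p},\ \ Y_p-\eta^{(p)}\Big).\end{aligned}\tag{11}$$
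Its values lie in $\mathcal Y:=\mathbb R\times\mathbb R^\ell\times\mathbb R\times\mathbb R^p\times L^\infty$. We let $\Pi$ act on the last component of $\mathcal Y$. By (10) and Gronwall's inequality, $\Pi F$ is Lipschitz on $\mathcal B$. Also $F(\pi^0)=0$.

**Problem (P′)** Minimize the first component of $\Pi F(\pi)$ over $\pi\in\mathcal B$, subject to the vanishing of the other components.

We claim that $\pi^0$ solves (P′) if $\mathcal B$ is small. Let $\pi$ be feasible. For $p=0$, $S(X,u)=\eta$ has the sign of $y$ a.e. For $p\ge1$, put
$$e(\tau):=\int_a^\tau\frac{(\tau-s)^{p-1}}{(p-1)!}\,(Y_p-\eta^{(p)})(s)\,ds.$$
Since $\Pi(Y_p-\eta^{(p)})=0$, neither $Z$ nor any interval $J\subset[a,\tau]$ contributes to this integral. Hence $e=0$ on $Z$, and $|e|\le C_0|J|^p\le|y|/4$ on each $J$. Because $\eta-y/2\in\mathcal C$, it follows that $\operatorname{sign}(\eta+e)=\operatorname{sign}y$ a.e. In particular, the zeros of $\eta+e$ accumulate at each $\tau_i\in T$, so $\eta+e$ is flat there.

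The initial conditions in (11) give $S(X)=\eta+e$ up to $\tau_1$. The formulas for $Y_k$ are triangular and $w>0$, so $X(\tau_1^-)$ is flat. By Step 1, $X(\tau_1^+)$ is flat too. Induction gives $S(X)=\eta+e$ throughout, with flat states at all jumps.

For every $p$, now pass to the time
$$t=a+\int_a^\tau w\,ds+\sum_{\tau_i<\tau}\varepsilon_i$$
and fill the gaps with the arcs of Step 1. The result is an admissible pair of (P) on $[a,b]$. Its state is uniformly close to $x^0$ when $\mathcal B$ is small. This proves the claim.

**Step 4: Linearization.** For $\bar\pi\in\mathcal M$, put $\omega:=\bar w-1$ and $\delta\eta:=\bar\eta-y$. Let $\delta x$ solve
$$\delta x'=f_x[\tau]\delta x+\omega f[\tau]+\Delta f,\qquad\delta x(a)=\bar\xi-x^0(a),\tag{12}$$
with jumps $\bar\varepsilon_id_i$ at $\tau_i$. With $\Omega_k(\omega):=\sum_{l=1}^k\binom kl\omega^{(l-1)}y^{(k+1-l)}$, the formal linearization of $F$ at $\pi^0$ is
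$$\begin{aligned}z(\bar\pi):=\Big(&g_x\delta x(b),\ \ r_{x(a)}\delta x(a)+r_{x(b)}\delta x(b),\ \ \int_a^b\omega\,d\tau+\sum_i\bar\varepsilon_i,\\
&\big((S^{(k)}_x\delta x+\Omega_k(\omega)-\delta\eta^{(k)})(a)\big)_{k<p},\ \ h_x\delta x+\Delta h+\Omega_p(\omega)-\delta\eta^{(p)}\Big).\end{aligned}\tag{13}$$

We use Lyapunov's theorem: for an integrable vector function on an interval and $\rho\in[0,1]$, some measurable subset carries exactly $\rho$ times its integral. Let $p\ge1$, let $\varphi$ be a bounded measurable vector function, and let $\beta>0$. Cut each $J$ into pieces of length at most $\beta$. On each piece, apply the theorem to the functions $1$ and $\tau^k\varphi$, $k<p$. This gives $\Gamma\subset G$ with
$$|\Gamma\cap J|=\rho|J|,\qquad\Pi\big((1_\Gamma-\rho1_G)\varphi\big)=0,\qquad\sup_\tau\Big|\int_a^\tau(1_\Gamma-\rho1_G)\varphi\Big|\le\beta\|\varphi\|_\infty.\tag{14}$$

A *mixture* $\pi^\rho$ of $\pi$ and $\bar\pi$ is their convex combination with weights $1-\rho$ and $\rho$, except for the control off $W$. There it equals $\bar u$ on $\Gamma$ and $u$ elsewhere. We have $\pi^\rho\in\mathcal M$ and $\operatorname{dist}(\pi^\rho,\pi)\le C\rho$. For $p=0$, no set $\Gamma$ is needed and the terms containing it below are absent.

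First, *the closure of $\Pi z(\mathcal M)$ is convex.* Mix two elements, taking for $\varphi$ the difference of their pairs $(\Delta f,\Delta h)$. By (14), $\Pi\Delta h$ is then exactly the convex combination, while $\delta x$ differs from the convex combination by $O(\beta)$ uniformly. Let $\beta\to0$.

Second, for $\pi$ interior to $\mathcal B$, $\bar\pi\in\mathcal M$ and small $\rho>0$, there is a mixture with
$$\big\|\Pi\big(F(\pi^\rho)-F(\pi)-\rho z(\bar\pi)\big)\big\|\le C\rho\big(\rho+\operatorname{dist}(\pi,\pi^0)\big),\tag{15}$$
where $C$ is independent of $\pi$, $\bar\pi$ and $\rho$.

To see this, form the increments $\Delta_\pi f,\Delta_\pi h$ and the linearizations $\delta X,\delta Y_p,z_\pi(\bar\pi)$ at $\pi$ in place of $\pi^0$. Use (14) with $\varphi=(w\Delta_\pi f,w^p\Delta_\pi h)$ and $\beta=\rho^2$. Since $X^\rho-X=O(\rho)$ uniformly and $\|u^\rho-u\|_*=O(\rho)$, Taylor's formula gives
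$$(X^\rho-X)'=wf_x(X,u)(X^\rho-X)+\rho(\bar w-w)f(X,u)+\rho w\Delta_\pi f+(1_\Gamma-\rho1_G)w\Delta_\pi f+R,$$
with $f=f_{j(\tau)}$ and $\|R\|_*=O(\rho^2)$. The jump maps are smooth, so (10), (14) and Gronwall's inequality yield $X^\rho=X+\rho\,\delta X+O(\rho^2)$ uniformly. In the same way,
$$Y_p^\rho-Y_p=\rho\,\delta Y_p+(1_\Gamma-\rho1_G)w^p\Delta_\pi h+\tilde R,\qquad\|\tilde R\|_*=O(\rho^2).$$
The projection $\Pi$ annihilates the middle term. Thus $\Pi(F(\pi^\rho)-F(\pi)-\rho z_\pi(\bar\pi))=O(\rho^2)$.

The coefficients and inhomogeneous terms of the linearizations at $\pi$ and $\pi^0$ are bounded and differ by $O(\operatorname{dist}(\pi,\pi^0))$ in $\|\cdot\|_*$. Their boundary and jump data differ by the same order. Another application of (10) and Gronwall's inequality proves (15).

**Step 5: Existence of multipliers.** For $z=(z_0,z')\in\mathcal Y$ with first component $z_0$, put $\|z\|:=|z_0|+\|z'\|$ and $\Phi(z):=\max(z_0,0)+\|z'\|$. For small $\gamma>0$, the function
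$$\pi\mapsto\Phi\big(\Pi F(\pi)+(\gamma^2,0)\big)$$
is continuous, is positive on $\mathcal B$ by Step 3, and equals $\gamma^2$ at $\pi^0$. The principle of Ekeland (1974) gives $\pi_\gamma$, within distance $\gamma$ of $\pi^0$, which minimizes this function plus $\gamma\operatorname{dist}(\cdot,\pi_\gamma)$.

Put $F_\gamma:=\Pi F(\pi_\gamma)+(\gamma^2,0)$. Letting $\rho\to0$ in (15), we obtain
$$\max_{\Psi\in\partial\Phi(F_\gamma)}\Psi(k)=\Phi'(F_\gamma;k)\ge-C\gamma\qquad\text{for all }k\in\overline{\Pi z(\mathcal M)}.$$
This set is convex, and the subdifferential is convex and weak\* compact. By the minimax theorem, a single $\Psi\in\partial\Phi(F_\gamma)$ satisfies the inequality for all $k$.

Since $\Psi\le\Phi$, we have $\|\Psi\|\le1$, and the first component of $\Psi$ is nonnegative. Moreover, $\Psi(F_\gamma)=\Phi(F_\gamma)>0$. Evaluating $\Psi\circ\Pi$ at $F_\gamma$, with the first component replaced by its positive part, shows that $\|\Psi\circ\Pi\|\ge1$.

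Rename $\Psi\circ\Pi$ as $\Psi$. For every $\mathcal I$ and every $\beta>0$ we have found $\Psi=(\nu_0,\nu,-H_0,c,\chi)\in\mathcal Y^*$ with
$$\nu_0\ge0,\qquad1\le\|\Psi\|\le\|\Pi\|,\qquad\Psi(z(\bar\pi))\ge-\beta\quad(\bar\pi\in\mathcal M).$$
Direct the pairs $(\mathcal I,\beta)$ by increasing $\mathcal I$ and decreasing $\beta$, and take a weak\* convergent subnet. Enlarging $\mathcal I$ enlarges $z(\mathcal M)$, so the limit satisfies
$$\Psi(z(\bar\pi))\ge0\qquad\text{for all }\mathcal I\text{ and all }\bar\pi\in\mathcal M.\tag{16}$$

We show that the limit is not zero. Let $\|\zeta\|_\infty\le\delta_1$, with $\delta_1>0$ small. Choose $\bar u$ by (B) on the sets of type (B), and $\bar u=u^0$ elsewhere. Let $-\delta\eta$ be the sum of the functions given by (A). Leave $\xi,w,\varepsilon$ at their reference values. Then $|\delta\eta|\le|y|/2$ and $\bar\pi\in\mathcal M$. The last component of $z(\bar\pi)$ is
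$$\zeta+h_x\delta x-\sum_{\rm(A)}(P_D\zeta)1_D+\sum_{\rm(B)}(\theta_D-1)y^{(p)}1_D.$$
The functions $\delta x$ are uniformly bounded and uniformly Lipschitz. Hence $z(\bar\pi)-(0,0,0,0,\zeta)$ lies in a fixed compact set $\mathcal K\subset\mathcal Y$. Every member of the net therefore satisfies
$$\delta_1\|\chi\|\le\beta+\sup_{\mathcal K}|\Psi|.$$
A bounded weak\* null net tends to zero uniformly on compact sets, and its finite-dimensional components tend to zero. A zero limit would thus contradict $\|\Psi\|\ge1$.

**Step 6: Integrability of the multiplier.** For the limit $\Psi$, put $\Lambda(\eta):=\sum c_k\eta^{(k)}(a)+\chi(\eta^{(p)})$. Vary only $\eta$ in (16). The admissible $\delta\eta$ include small positive multiples of every element of $\mathcal C$ or $E$. Thus $\Lambda\le0$ on $\mathcal C$, and $\Lambda=0$ on $E$, which contains $y$.

By Yosida and Hewitt (1952), $\chi(\zeta)=\int\mu\zeta+\chi_\perp(\zeta)$ with $\mu\in L^1$, and there are sets $\Gamma_k$ with $|\Gamma_k|\to0$ and $\chi_\perp(\zeta)=\chi_\perp(\zeta1_{\Gamma_k})$ for all $\zeta$. We show that $\chi_\perp=0$.

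If $D$ has property (A), then $\chi(\zeta1_D)=\chi((P_D\zeta)1_D)$. This functional has a bounded density, so $\chi_\perp$ vanishes on functions supported in $D$. For $p\ge1$, the last observation of Step 2 then shows that $\chi_\perp$ annihilates every function vanishing near $K$.

Let $D$ have property (B). We first show that $\chi_\perp(y^{(p)}1_D)=0$ if $p\ge1$. Choose smooth functions $\varphi_k$, equal to $1$ within distance $1/k$ of $K\cap D$ and to $0$ beyond distance $3/k$, with $|\varphi_k^{(i)}|\le Ck^i$ for $i\le p$. For large $k$, the function $\eta_k:=\varphi_ky1_D$ is flat at both ends of $D$ and belongs to $E$.

On its support, $|y^{(p-i)}|\le Ck^{-i}$. Hence the derivatives $\eta_k^{(p)}$ are uniformly bounded. They agree with $y^{(p)}1_D$ near $K$, and they tend to zero a.e., because $y^{(p)}=0$ a.e. on $K$. By dominated convergence,
$$0=\Lambda(\eta_k)=\int\mu\eta_k^{(p)}+\chi_\perp(y^{(p)}1_D)\longrightarrow\chi_\perp(y^{(p)}1_D).$$

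Now take any control $\bar u$, and use in (16) the control equal to $\bar u$ on $\Gamma_k$ and to $u^0$ elsewhere. All terms except $\chi_\perp(\Delta h)$ tend to zero, so $\chi_\perp(\Delta h)\ge0$. By (B), recalling that $\theta=1$ if $p=0$, we obtain $\chi_\perp(\zeta1_D)\ge0$ for all $\|\zeta\|_\infty\le\delta$. Thus $\chi_\perp$ vanishes on $D$ as well.

This proves (8g). For $p\ge1$, test functions supported in $G$ belong to $E$, so $\mu^{(p)}=0$ in the interior of $G$ in the sense of distributions. For $p=0$, the identity $\Lambda=0$ on $E$ gives $\mu y=0$.

**Step 7: Evaluation.** Define $\lambda$ by (8a) and (8c). By (12), integration by parts turns (16), with $\delta\eta=0$, into
$$\begin{aligned}0\le{}&\Big(\lambda(a)+r_{x(a)}^{\rm T}\nu+\sum_kc_k\nabla S^{(k)}(x^0(a))\Big)^{\rm T}\delta x(a)+\int_a^b(\lambda^{\rm T}\Delta f+\mu\Delta h)\,dt\\
&+\sum_i\bar\varepsilon_i\big(\lambda(\tau_i)^{\rm T}d_i-H_0\big)+\int_a^b\big(\omega(\lambda^{\rm T}f-H_0)+\mu\Omega_p(\omega)\big)dt+\sum_kc_k\Omega_k(\omega)(a).\end{aligned}$$
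The variations can be chosen independently. The first term gives (8b), and the third gives (8f). The second gives (8d) and (8e): take $\bar u=v$ on an arbitrary measurable set and $\bar u=u^0$ elsewhere, with $v$ in a countable dense subset of $\mathcal U$. Finally,
$$\int_a^b\big(\omega(\lambda^{\rm T}f-H_0)+\mu\Omega_p(\omega)\big)dt=0\qquad\text{for all }\omega\in C_c^\infty(]a,b[).\tag{17}$$
For $p=0$ this is (8h).

Let $p\ge1$, and let $\omega$ be supported in $G$. Integration by parts, Leibniz' rule and the identity
$$\sum_{l=1}^p\binom pl(-1)^{l-1}(1+s)^{l-1}=\sum_{i<p}(-s)^i$$
give
$$\int\mu\,\Omega_p(\omega)=\int\omega\sum_{i<p}(-1)^i\mu^{(i)}y^{(p-i)}=\int\omega\,\psi_\mu^{\rm T}f.$$
This proves (8h) on $G$.

Almost every $t\in Z$ is a density point of $K$ and a Lebesgue point of $\lambda^{\rm T}f$, of $\mu$, and of $\mu y^{(p)}$, the last with value zero. For such $t$, insert $\omega_\rho(s)=\rho^{-1}\omega((s-t)/\rho)$ into (17), where $\omega\in C_c^\infty(]-1,1[)$ has integral one.

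The term $l=1$ of $\int\mu\Omega_p(\omega_\rho)$ tends to zero by the choice of $t$. For $l\ge2$, the density property gives
$$|y^{(p+1-l)}(s)|\le C\operatorname{dist}(s,K)^{l-1}=o(\rho^{l-1})\quad\text{uniformly for }|s-t|\le\rho.$$
The corresponding term is therefore $O(\rho^{-l})\,o(\rho^{l-1})\,O(\rho)=o(1)$. Hence $\lambda^{\rm T}f[t]=H_0$, which completes (8h).

If $\nu_0,\nu,c,\mu$ all vanished, then $\lambda=0$ and $H_0=0$, contrary to $\Psi\ne0$. ∎

By (8h), inequality (8f) is a minimum condition. It compares the singular velocity with other singular velocities, and also with fast oscillations on either side of the surface.

As with state constraints, the multipliers can degenerate when the boundary conditions place an end point on the surface. If $r$ contains the conditions $S^{(k)}(x(a))=0$ for $k<k_0\le p$, one may delete them from $r$ and add $\eta^{(k)}(a)=0$, $k<k_0$, to the definition of $\mathcal C$. The same applies at $b$. The proof is unchanged: the function $e$ of Step 3 is flat at $a$ and $b$, so the deleted conditions hold automatically.

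## 3. Junction conditions

The adjoint $\lambda$ of Theorem 1 is continuous. The familiar jumps appear when one passes to $\hat\lambda$.

**THEOREM 2** *Under the assumptions of Theorem 1 with $p\ge1$, the multipliers have the following properties.*

*(i) Almost everywhere on $G$, $\hat\lambda'=-f_x[t]^{\rm T}\hat\lambda$, and $u^0(t)$ minimizes $\hat\lambda^{\rm T}f_{j(t)}(x^0(t),\cdot)$ over $\mathcal U$. If $y(a)\ne0$, then $\hat\lambda(a)=-\partial(\nu^{\rm T}r)/\partial x(a)$. If $y(b)\ne0$, then $\hat\lambda(b)=\lambda(b)$.*

*(ii) Let $t^*\in\,]a,b[$ be an isolated zero of $y$, and let $\sigma$ be the sign of $y$ just after $t^*$. Then*
$$\hat\lambda(t^{*+})-\hat\lambda(t^{*-})=\kappa_0\nabla S(x^0(t^*))+\kappa_1\nabla S^{(1)}(x^0(t^*)),\tag{18}$$
*where the last term is absent for $p=1$. If $y$ does not change sign at $t^*$, then $\kappa_1=0$ and $\sigma\kappa_0\ge0$. If it does and $p\ge2$, then $\sigma\kappa_1\ge0$ and $\kappa_1y'(t^*)=0$.*

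*(iii) Suppose that (S) holds. Then $\hat\lambda$ extends to a piecewise Lipschitz function on $[a,b]$, and there is a bounded $\hat\mu$ with $\hat\mu y=0$, such that $(\hat\lambda,\hat\mu)$ satisfies (8a), (8d)–(8f) and $\mathcal H[t]=H_0$ a.e. The function $\hat\lambda$ is continuous at exit points of singular subarcs. At each entry point $t^*>a$,*
$$\hat\lambda(t^{*+})-\hat\lambda(t^{*-})=\sum_{k<p}\kappa_k\nabla S^{(k)}(x^0(t^*)).\tag{19}$$
*If $y(a)y(b)\ne0$, then $\nu_0$, $\nu$ and the jump coefficients do not all vanish.*

*(iv) If $y(a)y(b)\ne0$ and (4) holds a.e. in a neighbourhood of $Z$, then $\mu$ is bounded and $(\nu_0,\nu)\ne0$. This does not require (S).*

*Proof.* (i) Differentiating (3) with respect to $x$ gives, along the solution,
$$\frac d{dt}\nabla S^{(k)}=\nabla S^{(k+1)}-f_x^{\rm T}\nabla S^{(k)},\qquad k<p,$$
where $\nabla S^{(p)}$ means $\nabla_xh$. A telescoping sum yields, for every polynomial $q$ of degree less than $p$,
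$$\psi_q'=q\,\nabla_xh-f_x^{\rm T}\psi_q.\tag{20}$$
With $q=\mu$ this gives the adjoint equation. The difference $\hat\lambda^{\rm T}f_j-\mathcal H_j$ does not depend on the control, so (8d) gives the minimum condition.

If $y(b)\ne0$, every smooth $\eta$ supported near $b$ lies in $E$. Integration by parts in $\Lambda(\eta)=0$ shows that $\mu=0$ near $b$. If $y(a)\ne0$, the same argument gives $c_{p-1-i}=(-1)^i\mu^{(i)}(a)$. Both boundary conditions follow.

(ii) Let $\kappa_k$ be the jump of $(-1)^{p-1-k}\mu^{(p-1-k)}$ at $t^*$. By (7), formula (19) holds at $t^*$. For $\eta$ supported near $t^*$, integration by parts gives
$$-\Lambda(\eta)=\sum_{k<p}\kappa_k\eta^{(k)}(t^*).$$
Let $\varphi\ge0$ be a test function supported near $t^*$. Recall that a positive distribution supported at one point is a nonnegative multiple of the Dirac measure.

If $y$ does not change sign, then $\sigma\varphi\in\mathcal C$. Hence (8g) gives $\kappa_k=0$ for $k\ge1$, and $\sigma\kappa_0\ge0$. If $y$ changes sign, then $\sigma(t-t^*)\varphi\in\mathcal C$. This gives $\kappa_k=0$ for $k\ge2$, and $\sigma\kappa_1\ge0$. If in addition $y'(t^*)\ne0$, then $(t-t^*)\varphi\in E$, and so $\kappa_1=0$.

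(iii) On a maximal singular subarc, let $q$ be the polynomial which represents $\mu$ on the next regular subarc. Take $q=0$ if there is none. Put $\hat\lambda:=\lambda+\psi_q$ and $\hat\mu:=\mu-q$ on the singular subarc, and $\hat\mu:=0$ on $G$.

Equation (20) gives (8a). The states on the singular subarc are flat. Therefore $\psi_q^{\rm T}f_j=qh_j$ there for every control value, and $\psi_q^{\rm T}d=0$ for $d\in V(x^0(t))$. So the Hamiltonian and conditions (8e), (8f) are unchanged. The entry and exit conditions follow from (7). By (4) and (8e), $|\hat\mu|\le C|\hat\lambda|$.

Suppose that $y(a)y(b)\ne0$ and that $\nu_0$, $\nu$ and all jump coefficients vanish. Gronwall's inequality gives $\hat\lambda=0$ and $\hat\mu=0$. Then $\mu$ is a single polynomial which vanishes near $b$. Hence $\mu=0$ and $c=0$, a contradiction.

(iv) Condition (8d) implies the inequality in (8e). Hence (4) gives $|\mu|\le C|\lambda|$ near $Z$. The rest of $[a,b]$ meets only finitely many components of $G$, so $\mu$ is bounded.

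If $(\nu_0,\nu)=0$, then $\lambda$ and $\mu$ vanish near $b$. Let $[t',b]$ be the largest interval on which they vanish, and suppose $t'>a$. If $t'\in G$, the interval extends to the left because $\mu$ is a polynomial near $t'$. If $t'\in Z$, it extends by Gronwall's inequality. Thus $t'=a$, so $\mu=0$ and $c=0$, a contradiction. ∎

For $p=1$, part (iii) gives the adjoint equation and junction conditions of Oberle and Rosendahl. For $p\ge2$, it supplies the corresponding multipoint boundary value problem.

## 4. A chattering OCP of order two

Accumulating contacts are known for third-order state constraints, see Robbins (1980). In the present setting, accumulating crossings already occur for a strictly convex control cost and $p=2$.

**Problem (C)** With $\sigma:=\operatorname{sign}x_1\in\{-1,0,1\}$, minimize
$$\int_0^3\Big(\tfrac12u^2+\tfrac32\sigma u+\tfrac32\sigma^2\Big)dt$$
subject to $x_1'=x_2$, $x_2'=u$, $|u|\le4$, $x(0)=(0,1)$ and $x(3)=(0,0)$.

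We add the cost as a third state. Then $S=x_1$, $p=2$ and $h_j=u$, and every admissible pair satisfies (O) and (Q).

For an admissible pair, consider a component of $\{x_1\ne0\}$ with length $l$, initial speed $A$ and final speed $B$, where speed means $|x_2|$. On this component,
$$\int\sigma u=-(A+B),\qquad\int\tfrac12u^2\ge\frac2l(A^2-AB+B^2),$$
with equality only for the cubic Hermite interpolant. Minimizing over $l$, we see that its cost is at least
$$2\sqrt{\tfrac94A^2+3\big(B-\tfrac A2\big)^2}-\tfrac32(A+B)\ \ge\ \tfrac32(A-B).$$
Equality throughout requires $B=A/2$ and $l=A$.

The function $|x_2|$ is absolutely continuous, and its derivative vanishes a.e. on $\{x_1=0\}$. The differences $A-B$ therefore sum to $1$, and the total cost is at least $3/2$.

This value is attained. With $t_k:=2-2^{1-k}$, take
$$u^0(t)=-3(-1)^k\big(1-2^k(t-t_k)\big)\quad\text{on }]t_k,t_{k+1}[,\qquad u^0=0\quad\text{on }[2,3].$$
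The equality conditions determine the components in $[0,2]$ successively, and any further component would add positive cost. The solution is thus unique. It crosses the surface infinitely often and then follows a singular subarc of order two. In particular, the optimal control is not piecewise continuous.

The classical conditions of Theorem 2(i) force
$$\hat\lambda_2=\nu_0(-1)^k\big(\tfrac32-3\cdot2^k(t-t_k)\big),\qquad\hat\lambda_1=3\nu_0(-2)^k\qquad\text{on }]t_k,t_{k+1}[.$$
Unless the adjoint vanishes on $G$, the component $\hat\lambda_1$ is not integrable and $\hat\lambda_2$ has infinite variation. Hence no nonzero classical adjoint of bounded variation describes these subarcs.

In contrast, Theorem 1 holds with
$$\nu_0=1,\qquad\lambda=(0,0,1),\qquad c=(3,\tfrac32),\qquad H_0=0,$$
where $\mu=\hat\lambda_2$ on $[0,2[$, $\mu=0$ on $[2,3]$, and $\nu$ is determined by (8b) and (8c). To check (8g), note that $\mu$ is bounded and is continuous at each $t_k$. Every $\eta\in\mathcal C$ vanishes at $t_1,t_2,\dots$ and is flat at $2$, so integration by parts gives $\Lambda(\eta)=0$.

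## 5. Two OCPs of order one

### 5.1. Condition (Q2) cannot be omitted

This example is in the spirit of the counterexample of Bayen, Bouali and Bourdin (2024). Let $\mathcal U=[-1,1]$ and $S=x_2$, let $x_1=t$ be a clock, and let
$$x_2'=\begin{cases}(1-x_1)(2+u),&x_2<0,\\ u,&x_2\ge0,\end{cases}\qquad x_2(0)=-1,\quad x_2(2)=\tfrac14.$$
The running cost on $[0,2]$ is $u^2-1$, $u^2$ or $u^2+\frac14$, according as $x_2$ is negative, zero or positive.

After $t=1$, a negative $x_2$ can only decrease. Every admissible trajectory therefore has $x_2\ge0$ on $[1,2]$. Since $u^2+\frac14\ge u$, the cost is at least $-1+\frac14$. This value is attained by $u=0$ on $[0,\frac32]$ and $u=\frac12$ afterwards. The solution has the singular subarc $[1,\frac32]$ and satisfies (S), (O) and (Q1).

Suppose that the conditions of Theorem 2(iii) hold, with the boundary conditions of part (i). Stationarity gives $\hat\lambda_2=0$ on $[0,1[$. The clock adjoint has no jump, so continuity of the Hamiltonian at $t=1$ gives $\nu_0=0$. Stationarity then gives $\hat\lambda_2=0$ on the last subarc, and the exit condition and adjoint equation extend this to the singular subarc. It follows that all multipliers vanish.

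Thus some condition on the dynamics next to the surface is needed for nontrivial multipliers, also in Theorem 2 of Oberle and Rosendahl (2008).

### 5.2. The minimum condition on singular subarcs must be restricted

Let $x'=u$ on $[0,2]$, with $|u|\le1$, $x(0)=-1$, free end point, and $S=x$. The running cost is $1$ off the surface and $-u^2$ on it. Since $u=0$ a.e. on the surface, the solution is $u=1$ on $[0,1]$ and $u=0$ afterwards. Conditions (O) and (Q) hold.

The adjoint $\lambda$ of $x$ vanishes, and (8e) and (8h) give $\mu=0$ on $[1,2]$ and $\mu=-\nu_0$ on $[0,1[$. Nontriviality therefore forces $\nu_0>0$. On the singular subarc the extended Hamiltonian is then strictly concave in $u$, so $u=0$ does not minimize it over $\mathcal U$. Hence (8e) and (8f) cannot in general be replaced by the unrestricted minimum condition (20b) of Oberle and Rosendahl (2008).

## 6. Conclusions

Under (O) and (Q), strong local minimizers of (P) satisfy a minimum principle for every order of the switching function, with no finiteness assumption on the switching structure. One integrable multiplier carries the information of all junctions, including cases where the classical adjoint is not integrable. For finitely many subarcs, the conditions reduce to a multipoint boundary value problem. Singular subarcs of order $p\ge2$ for which the lower derivatives of $S$ differ between the three dynamics are not covered.
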